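# The Sharp Threshold for Oracle Group Recovery with Unit-Specific Serial Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many time periods $T$ are needed to classify every unit of a grouped panel when each unit has its own unknown error distribution. We consider a fixed, known number of large, well-separated groups and independent units. The errors are weakly dependent over time and have approximately Markov densities that satisfy uniform regularity conditions. They may be non-Gaussian and heavy tailed. The answer depends on one number, the overlap between the summed densities of two groups. If the overlap is exponentially large in $T$, no estimator that ignores the order of the units recovers the groups, even when it is given the centroids and the list of error distributions. If the overlap is exponentially small, a feasible refinement of K-means recovers the groups with probability tending to one. Under these conditions, the polynomial panel length in the oracle theorem of Zhang, Kao and Hwang (2025) becomes logarithmic, with the optimal constant, and a common covariance matrix is no longer needed. In two autoregressive designs, the refinement succeeds at panel lengths where weighted K-means fails for every common weight matrix. All results are asymptotic.

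**JEL Classification:** C14, C23, C38

**Keywords:** Exact recovery, Grouped fixed effects, Heterogeneous serial dependence, K-means clustering, Oracle property

## 1 Introduction

K-means (Lloyd, 1982) is the standard estimator of latent groups in panel data. Its main justification is the oracle property of Bonhomme and Manresa (2015; hereafter BM): all $n$ units are classified correctly with probability tending to one. Zhang, Kao and Hwang (2025; hereafter ZKH) weight the K-means distance by an estimated inverse covariance matrix in order to exploit serial dependence. Their main result, Theorem 4, bounds the probability of any misclassification by $o(1)+o(n/T^\delta)$ for every $\delta>0$.

That theorem leaves three questions open. First, it gives the oracle property only when $T$ is at least a power of $n$. Second, unweighted K-means satisfies the same bound, so the theorem does not measure what can be gained from the error distribution. Third, all units must share one error distribution. Remark 1 of ZKH raises the case of unit-specific covariance matrices but gives no feasible estimator for it.

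This paper answers these questions for a fixed, known number of large, well-separated groups. Let $p_i$ be the density of the time series of unit $i$, and let $g_0(i)$ be its group. Define

$$\Lambda_g=\sum_{i:\,g_0(i)=g}p_i,\qquad \mathcal O=\max_{g\ne h}\int_{\mathbb R^T}\min(\Lambda_g,\Lambda_h). \tag{1}$$

Each integral is the expected number of errors of the best rule that sorts the members of two groups by applying one function to each series. Under the dependence and density conditions of Section 2, we show that the oracle property is impossible when $\liminf T^{-1}\log\mathcal O>0$, for every estimator that ignores the order of the units. A feasible estimator attains it when $\limsup T^{-1}\log\mathcal O<0$. Thus, if $\mathcal O=ne^{-C^*T+o(T)}$ with $C^*>0$, the critical panel length is $(\log n)/C^*$. All $n$ error distributions may differ.

Our estimator, linked K-means, joins units whose empirical moments are close and takes a majority vote of the K-means labels in each connected component. It estimates no density and inverts no matrix. It also has the oracle property under the original assumptions of ZKH.

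This paper contributes to the literature on grouped panels, which includes Chetverikov and Manresa (2022), Mugnier (2022), and the group-variance weighting of Rivero (2023). Dzemski and Okui (2021) allow unit-specific variances and nearly logarithmic $T$. They assume serially independent sub-exponential errors and constant group means, and do not obtain a sharp constant.

Sharp constants are known for isotropic Gaussian mixtures (Chen and Yang, 2021; Ndaoud, 2022; J. Chen and Yang, 2026) and for anisotropic mixtures (Chen and Zhang, 2024; Huang and Gu, 2025). Those papers allow weaker separation than we do. The closest work is Dreveton et al. (2024), who prove a Chernoff-information lower bound for general mixtures and attain it for known parametric families with independent coordinates. Lee et al. (2025) give near-optimal rates for mixtures of finite Markov chains. In these mixture models, all members of a group share one distribution. To our knowledge, no sharp threshold was previously available when the error law is unknown, nonparametric, serially dependent, and specific to each unit.

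We borrow three ideas. Linking time series by their empirical finite-dimensional distributions follows Ryabko (2010); see also Wang et al. (2018), who prove exponential consistency for clusters that contain several distributions. The principle that expansion corrects noisy labels comes from Balcan et al. (2004) and Wei et al. (2021), and here we derive the required expansion from weak dependence. A benchmark that knows the unordered list of distributions goes back to Robbins (1951).

The rest of the paper proceeds as follows. Section 2 gives the assumptions and the impossibility result. Section 3 introduces the feasible estimator and states the main theorem. Section 4 discusses computation, Section 5 works out two designs, and Section 6 concludes. Proofs are in the Appendix.

## 2 Asymptotic Limits of Group Recovery

We consider the model

$$y_{it}=\alpha_{g_0(i),t}+v_{it},\qquad i\in\{1,\dots,n\},\quad t\in\{1,\dots,T\}, \tag{2}$$

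where the number of groups $G\ge2$ is fixed and known. Write $y_i$, $v_i$ and $\alpha_g$ for the corresponding $T$-vectors, $\Sigma_i=\operatorname{var}(v_i)$, and $|\cdot|$ for the Euclidean norm. Limits are taken as $\tau=\min(n,T)\to\infty$, and all parameters may vary with $(n,T)$. Constants never depend on $i$, $n$ or $T$. An estimator has the *oracle property* if its partition equals the true one with probability tending to one.

**Assumption 1.** *There are constants $c_0,C_0>0$ such that the following hold.*

*(a) The $\alpha_{gt}$ are nonrandom and lie in a compact interval $\mathcal A$. Each group has at least $c_0n$ members, and $|\alpha_g-\alpha_h|^2\ge c_0T$ for $g\ne h$.*

*(b) The $v_i$ are independent, with $E v_i=0$, $Ev_{it}^4\le C_0$ and $\lambda_{\max}(\Sigma_i)\le C_0$.*

*(c) $\log n\le C_0T$.*

Let $\rho(y,y')=T^{-1}\sum_t\min(1,|y_t-y'_t|)$.

**Assumption 2.** *There is a constant $m_0\ge 2$ with the following property. For each $i$ and each integer $m\in[m_0,T]$, a vector $\tilde v_i$ can be constructed jointly with $v_i$ so that its consecutive blocks of length $m$ are independent (the last may be shorter), $E\tilde v_{it}^2\le C_0$, and*
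$$E\exp\{T\rho(v_i,\tilde v_i)\log m\}\le e^T .$$

To describe changes over time, let $\mu_{st}=n^{-1}\sum_iE[y_{is}y_{it}]$ and define the windows

$$y_t^{[\ell]}=(y_{t-\ell},\dots,y_t),\qquad z_t^{[\ell]}=\big(\alpha_{gs},\ \mu_{ss'}:\ g\le G,\ t-\ell\le s,s'\le t\big).$$

Entries with a nonpositive date are zero. Every $z_t^{[\ell]}$ lies in a fixed compact cube $\mathcal Z_\ell$. Put $r_T=e^{-(C_0+1)T}$, so that $nr_T\le e^{-T}$.

**Assumption 3.** *Each $y_i$ has a density $p_i$. For every $\epsilon>0$ there are an integer $\ell\ge1$ and, for large $T$, probability densities*
$$q_i(y)=c_i\prod_{t=1}^Tk_{it}(y_t^{[\ell]})$$
*with the following properties. The constants may depend on $\epsilon$.*

*(a) $\int(p_i-e^{\epsilon T}q_i)_+\le r_T$ and $\int(q_i-e^{\epsilon T}p_i)_+\le r_T$.*

*(b) For some $L\ge1$, $k_{it}\le L$ and $\int k_{it}\,dy_t\le L$. For each $M$ there is $L_M$ such that $|\log k_{it}|\le L_M$ on $[-M,M]^{\ell+1}$.*

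*(c) For $\ell<t<T$, $\log k_{it}(w)=\psi_i(w,z_t^{[\ell]})$. The functions $\psi_i$, over all $i,n,T$, are uniformly bounded and equicontinuous on compact subsets of $\mathbb R^{\ell+1}\times\mathcal Z_\ell$.*

Assumption 1(a) is the group separation condition of BM and ZKH. Assumption 2 says that little changes if the series is cut into long independent blocks. Assumption 3 says that the likelihood has approximately finite memory and depends on calendar time only through the centroids and the pooled second moments. It places no restriction on how the error laws are allocated to units or groups. The next result gives primitive conditions.

**Proposition 1.** *Assumptions 1(b), 2 and 3 hold, for all sufficiently large $C_0$, in each of the following cases, provided that Assumption 1(a) holds.*

*(a) (Unit-specific autoregressions.) $v_{it}=\sum_{k=1}^{\ell}\phi_{ik}v_{i,t-k}+u_{it}$ with fixed $\ell$, zero initial values, and all roots of the lag polynomials of modulus at least $1+c$ for some $c>0$. The innovations are independent across units and i.i.d. over $t$, with mean zero and $P(|u_{it}|>x)\le\exp\{1-(x/b)^d\}$ for some $b,d>0$. Their densities $f_i$ are uniformly bounded, and the functions $\log f_i$ are uniformly bounded and equicontinuous on compact sets.*

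*(b) (Gaussian errors.) The $v_i\sim N(0,\Sigma_i)$ are independent, the eigenvalues of $\Sigma_i$ lie in $[c,C]\subset(0,\infty)$, and $\max_t\sum_s|s-t|\,|\Sigma_i(s,t)|\le C$. Either every $\Sigma_i$ is Toeplitz, or all $\Sigma_i$ equal one matrix, which need not be Toeplitz.*

*In case (a), the density conditions are needed only for Assumption 3. If all $\phi_{ik}=0$, bounded fourth moments can replace the tail condition.*

Call a possibly randomized estimator *anonymous* if permuting the units in the data permutes its output in the same way, in distribution. Such an estimator may depend on the true centroids and on the unordered list of pairs $(g_0(i),p_i)$.

**Theorem 2.** *Let Assumptions 1–3 hold, and suppose that $\liminf T^{-1}\log\mathcal O>0$. Then the probability that an anonymous estimator returns the true partition tends to zero.*

**Remark 1.** Any estimator becomes anonymous if the units are first shuffled at random. Hence every estimator fails under the least favorable ordering of the units.

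## 3 Feasible Linked K-means

Let $(\hat\alpha,\hat g)$ minimize $\sum_i|y_i-a_{g(i)}|^2$ over $a\in\mathcal A^{GT}$ and all membership maps $g$. Define $\hat z_t^{[\ell]}$ by replacing $\alpha$ with $\hat\alpha$ and $\mu_{st}$ with $\hat\mu_{st}=n^{-1}\sum_iy_{is}y_{it}$. For $\tau\ge3$, set

$$B=\max\big\{1,\lfloor\sqrt{\log\log\tau}\rfloor\big\}.$$

Apply $\tanh$ to every entry of $(y_t^{[B]},z_t^{[B]})$, and let $\Gamma(y_t^{[B]},z_t^{[B]})\in[-1,1]^D$ list all monomials of degree at most $B$ in the resulting variables. Define

$$\hat S_i=\frac1T\sum_{t=1}^T\Gamma\big(y_{it}^{[B]},\hat z_t^{[B]}\big). \tag{3}$$

Units $i$ and $j$ are *linked* if $\|\hat S_i-\hat S_j\|_\infty\le1/B$. **Linked K-means** assigns to every unit the most frequent value of $\hat g$ in its connected component, with ties going to the smaller label.

The first result shows that K-means errors are outvoted in every component, including very small ones.

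**Lemma 3.** *Let Assumptions 1 and 2 hold. With probability tending to one, there is a relabeling of $\hat g$ under which more than half of the units in every connected component satisfy $\hat g(i)=g_0(i)$.*

The reason is that a K-means error is a rare event for each unit. Allowing one short stretch of the series to change enlarges the probability of a rare event substantially, but barely moves $\hat S_i$. Misclassified units are therefore outnumbered by their neighbors. It remains to determine when no link joins two different groups.

**Theorem 4.** *Linked K-means has the oracle property in each of the following cases.*

*(a) Assumptions 1–3 hold and $\limsup T^{-1}\log\mathcal O<0$.*

*(b) Assumptions 1 and 2 hold and $\log n\le c_1T$, where $c_1>0$ depends only on the constants in those assumptions.*

*(c) Assumption 6 of ZKH holds in place of our assumptions, and $n=O(T^\delta)$ for some $\delta>0$.*

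*In each case, the means of $y_i$ over the estimated groups equal the means over the true groups with probability tending to one.*

Part (a) and Theorem 2 locate the threshold up to a factor $e^{o(T)}$ in $\mathcal O$. They apply to each sequence of data-generating processes that satisfies the assumptions, not only to the least favorable one.

Part (b) needs no densities. For example, it covers autoregressive errors with centered $\chi^2(1)$ innovations, as in the simulations of ZKH.

Assumptions 2 and 3 are not implied by the mixing conditions of ZKH, which is why we include part (c). Their Assumption 6 collects their conditions for unweighted K-means and is among the hypotheses of their Theorem 4. Linked K-means therefore has the oracle property whenever that theorem gives it for weighted K-means.

**Remark 2.** Suppose that all units share one error law. Then $\mathcal O/n$ is within constant factors of the Bayes error for the hardest pair of groups, so ignorance of that law does not move the threshold. With unit-specific laws, not knowing which law belongs to which unit can move it, as Section 5 shows.

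## 4 Computation of Linked K-means

The estimator is computed in four steps.

1. Run K-means and compute $\hat\mu_{st}$ for $|s-t|\le B$.
2. Compute the vectors $\hat S_i$ in (3).
3. Find the connected components of the graph of links.
4. Take the vote in each component and recompute the group means.

The monomials involve $(B+1)(G+B+2)$ variables, so

$$D=e^{O(B\log B)}=(\log\tau)^{o(1)}. \tag{4}$$

Steps 2–4 take $O(nTDB+n^2D)$ operations. As in BM and ZKH, step 1 is defined by a global minimum. Lemma 3 and Theorem 4(a)–(b) use it only through nearest-centroid assignment and the rate (6) below, so any initial estimator with those two properties can be substituted.

The parameter $B$ grows very slowly. We make no claim about the performance of this tuning rule at practical sample sizes.

## 5 Analytical Illustration

Take two groups of size $n/2$, with $\alpha_1=0$ and $\alpha_2=\delta\in\mathbb R^T$. Fix $\phi\in(0,1)$ and $\Delta>0$, and suppose that $(\log n)/T\to\kappa\in(0,\infty)$.

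By a *weighted K-means rule* we mean any rule that assigns $y_i$ to the label minimizing $(y_i-a_g)'W(y_i-a_g)$, with ties going to the smaller label. The centroids $a_g$ and the common matrix $W$ may depend arbitrarily on the data and on the true parameters. This includes the infeasible, feasible and iterated common-weight estimators of ZKH. A rule *fails* if its probability of returning the true partition tends to zero.

**Design 1 (unit-specific dependence).** Let $\delta_t=\Delta\,1\{t\text{ even}\}$. The errors are stationary Gaussian AR(1) processes with unit innovation variance. In each group, half of the units have coefficient $\phi$ and half have coefficient $-\phi$. Put

$$C_{\rm own}=\frac{\Delta^2(1+\phi^2)}{16},\qquad C_{\rm pool}=\frac{\Delta^2(1-\phi^2)^2}{16(1+\phi^2)},\qquad C^*=\min\Big\{C_{\rm own},\ C_{\rm pool}+\tfrac12\log(1+\phi^2)\Big\}.$$

**Design 2 (heavy tails).** Let $\delta_t=\Delta(1-\phi^t)/(1-\phi)$ and $v_{it}=\phi v_{i,t-1}+u_{it}$ with $v_{i0}=0$. The innovations are i.i.d. with density $f(u)\propto e^{-|u|^d}$, where $0<d<1$. Put

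$$C^*=-\log\int\sqrt{f(u)f(u-\Delta)}\,du>0 .$$

**Proposition 5.** *In both designs, linked K-means has the oracle property if $\kappa<C^*$, and every anonymous estimator fails if $\kappa>C^*$. Moreover:*

*(a) In Design 1, every weighted K-means rule fails if $\kappa>C_{\rm pool}$, and $C_{\rm pool}<C^*$. A classifier that is given the centroids and each unit's own $\Sigma_i$ can attain the oracle property if $\kappa<C_{\rm own}$.*

*(b) In Design 2, every weighted K-means rule fails for every $\kappa>0$.*

For Design 1 with $\phi=0.75$ and $\Delta=2$, the rounded constants are as follows.

| Procedure | $T/\log n$ |
|---|---|
| True centroids and true unit-specific weights (infeasible) | succeeds above 2.56 |
| Linked K-means, and the best anonymous estimator | threshold at 3.94 |
| Weighted K-means with any common weight matrix | fails below 32.65 |

In this design, a common weight matrix needs more than eight times the optimal number of periods. The first two rows also bear on Remark 1 of ZKH: no anonymous method of estimating the $n$ weight matrices can match the classifier that knows them.

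## 6 Conclusion

Under Assumptions 1–3, the overlap (1) determines whether all group memberships can be recovered, and linked K-means attains this limit without knowing any error distribution. Weighted K-means can miss the limit by a constant factor, and under heavy tails it can fail at every multiple of $\log n$. We have not treated covariates, weakly separated groups, a growing number of groups, or the critical window $\mathcal O=e^{o(T)}$.

## 7 Appendix

Below, $C$ denotes a constant that may change from line to line, and "w.h.p." means with probability tending to one. We write $\tilde y_i=\alpha_{g_0(i)}+\tilde v_i$ and take the pairs $(v_i,\tilde v_i)$ to be independent over $i$. Assumption 2 and Markov's inequality give

$$P\{\rho(y_i,\tilde y_i)>\eta\}\le\exp\{-T(\eta\log m-1)\}. \tag{5}$$

For a function $\varphi$ of a window of order $\ell$, write $\langle\varphi\rangle(y)=T^{-1}\sum_{t=1}^T\varphi(y_t^{[\ell]},z_t^{[\ell]})$. Let $S(y)=\langle\Gamma\rangle(y)$.

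### 7.1 Technical lemmas

**Lemma 6 (Finner, 1992).** *Let $X_1,\dots,X_N$ be independent, with $N\ge2$. If each event $H_b$ is determined by the variables other than $X_b$, then $P(\bigcap_bH_b)^{N-1}\le\prod_bP(H_b)$.*

**Lemma 7 (Haussler and Welzl, 1987; Blumer et al., 1989).** *Draw $N$ i.i.d. points in $\mathbb R^T$, and let $N\pi\ge8$. The probability that some closed halfspace of probability at least $\pi$ contains none of the points is at most $2(2N+1)^{T+1}2^{-N\pi/2}$.*

**Lemma 8.** *Let Assumption 1 hold. After relabeling,*

$$\max_gT^{-1}|\hat\alpha_g-\alpha_g|^2=O_p(\tau^{-1/4}), \tag{6}$$

$$\max_i\|\hat S_i-S(y_i)\|_\infty=o_p(1/B). \tag{7}$$

*For every fixed $\ell$ and every continuous $\varphi$ on $[-\infty,\infty]^{\ell+1}\times\mathcal Z_\ell$,*

$$\max_{i,j\ \mathrm{linked}}|\langle\varphi\rangle(y_i)-\langle\varphi\rangle(y_j)|=o_p(1). \tag{8}$$

**Proof.** The first step is the consistency argument of BM with the rate retained. Let $d_i=\hat\alpha_{\hat g(i)}-\alpha_{g_0(i)}$. These vectors take at most $G^2$ values, each of norm at most $C\sqrt T$. Optimality gives

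$$\sum_i|d_i|^2\le2\sum_iv_i'd_i\le C\sqrt T\Big(\sum_{i,j}|v_i'v_j|\Big)^{1/2}.$$

We have $E|v_i|^2\le C_0T$, and $E(v_i'v_j)^2=\operatorname{tr}(\Sigma_i\Sigma_j)\le C_0^2T$ for $i\ne j$. Hence $(nT)^{-1}\sum_i|d_i|^2=O_p(n^{-1/2}+T^{-1/4})$.

Each group has at least $c_0n$ members, so each $\alpha_g$ has an estimated centroid within the distance in (6). By separation, these estimated centroids are distinct w.h.p. This proves (6). Relabeling permutes the coordinates of all $\hat S_i$ in the same way and leaves the links unchanged.

Next, $E|\hat\mu_{st}-\mu_{st}|\le Cn^{-1/2}$. Thus the largest time-averaged absolute error among the coordinates of $\hat z_t^{[B]}$ is $O_p(B\tau^{-1/8})$. A monomial has at most $B$ factors, each bounded by one and 1-Lipschitz. The left side of (7) is therefore $O_p(B^2\tau^{-1/8})=o_p(1/B)$.

For (8), the Weierstrass theorem reduces the claim to a fixed polynomial $\varphi$ in the $\tanh$ variables. For large $B$, its time average computed with $\hat z$ is a fixed linear combination of coordinates of $\hat S_i$. It therefore differs by $O(1/B)$ between linked units. Replacing $\hat z$ by $z$ changes it by $o_p(1)$, uniformly in $i$. ∎

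**Lemma 9.** *Let Assumptions 1 and 2 hold. For every $\eta>0$ there is $M$ such that, for large $T$ and all $i$,*
$$P\big(\#\{t:|y_{it}|>M\}>\eta T\big)\le r_T.$$

**Proof.** By (5), fix $m$ so that $P\{\rho(y_i,\tilde y_i)>\eta/2\}\le r_T/2$. A date with $|y_{it}|>M$ either contributes one to $T\rho(y_i,\tilde y_i)$ or lies in a block in which some $|\tilde y_{is}|$ exceeds $M-1$. Blocks have this property independently, each with probability at most $\pi=Cm/(M-1)^2$. The probability that at least $\eta T/(2m)$ blocks have it is at most $2^T\pi^{\eta T/(2m)}$. This is below $r_T/2$ for large $M$. ∎

The moments in (3) are bounded, whereas log likelihoods are not. To connect the two, we erase the extreme stretches of a series and show that this changes probabilities by only a small exponential factor.

Fix $\epsilon\in(0,1)$, and take $\ell$ and $q_i$ from Assumption 3. Let $Q_i$ be the law with density $q_i$. The construction uses constants $\eta>0$, $M_0\ge1$, $M\ge M_0+1$, a positive integer $\omega$, and a shift $\theta\in[0,1]$. Extend $y\in\mathbb R^T$ by zeros to all integer dates.

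- A date is *calm* if it belongs to a run of $\ell$ consecutive dates on which $|y_s|\le M_0+\theta$.
- An *excursion* is a maximal interval of dates that are not calm. It lies in $[1,T]$ and is preceded and followed by $\ell$ calm dates.
- An excursion is *erased* if it has more than $\omega$ dates or contains a date with $|y_s|>M+\theta$.
- The series $y^\circ$ replaces the erased entries by zeros. The series $y^*$ replaces them by independent uniform variables on $[0,1]$.
- The series $y$ is *regular* if $\#\{t:|y_t|>M_0\}\le\eta T$ and $\#\{t:|y_t|>M\}\le T/\omega$.

Both $y^\circ$ and $y^*$ lie in $\mathcal C=[-M-1,M+1]^T$. The construction is the same for every unit.

**Lemma 10.** *Let Assumptions 1–3 hold. The constants $\eta,M_0,\omega,M$ can be chosen so that the following hold for large $T$, all $i$, and all $\theta\in[0,1]$.*

*(a) The series $y_i$ is regular with probability at least $1-2r_T$. For every Borel set $A$,*
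$$P(y_i^*\in A)\le e^{2\epsilon T}Q_i(A)+3r_T .$$

*(b) For every regular $y$, $|\log q_i(y^*)-\log q_i(y^\circ)|\le2\epsilon T$.*

*(c) There is a finite set $\Psi$ of continuous functions on $[-M-1,M+1]^{\ell+1}\times\mathcal Z_\ell$, not depending on $i,n,T,\theta$, such that for $x,x'\in\mathcal C$,*
$$\max_{\psi\in\Psi}|\langle\psi\rangle(x)-\langle\psi\rangle(x')|\le\epsilon\quad\Longrightarrow\quad|\log q_i(x)-\log q_i(x')|\le4\epsilon T .$$

**Proof.** Let $\mathcal H$ be the binary entropy function. We choose the constants in the following order. First take $\eta\le1/(2\ell)$ with

$$\mathcal H(\ell\eta)+\ell\eta\{L_1+(\ell+1)\log L\}\le\epsilon/2 .$$

Next take $M_0\ge1$ from Lemma 9 for this $\eta$. Then take $\omega$ with $4\ell L_{M_0+1}/\omega\le\epsilon/2$. Finally take $M\ge M_0+1$ from Lemma 9 with $1/\omega$ in place of $\eta$. The first claim of (a) follows.

Let $y$ be regular, and let $I$ be its set of erased dates. If $t$ is not calm, one of $y_t,\dots,y_{t+\ell-1}$ exceeds $M_0$ in absolute value. Hence $\#I\le\ell\eta T$. There are at most $2T/\omega$ erased excursions.

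Let $I^+$ be the set of dates $t\le T$ whose window $[t-\ell,t]$ meets $I$. Then $\#I^+\le(\ell+1)\ell\eta T$. Such a window contains only erased and calm dates. Apart from at most $2\ell$ windows for each erased excursion, it contains only erased dates. Therefore, for $x=y^*$ and for $x=y^\circ$,

$$\sum_{t\in I^+}|\log k_{it}(x_t^{[\ell]})|\le\big(\ell\eta L_1+4\ell L_{M_0+1}/\omega\big)T\le\epsilon T. \tag{9}$$

The factors outside $I^+$ are the same for $y$, $y^*$ and $y^\circ$. This proves (b).

For (a), draw $y$ from $Q_i$ and fix a possible erased set $I$. For fixed entries outside $I$,

$$\int\prod_{t\in I^+}k_{it}\,dy_I\le L^{\#I^+}.$$

To see this, bound the factors with $t\notin I$ by $L$, and integrate the others from the latest date backward. On the event that $y$ is regular with erased set $I$, the sub-density of $y^*$ at any attainable point $x$ is thus at most

$$c_iL^{\#I^+}\prod_{t\notin I^+}k_{it}(x_t^{[\ell]})\le q_i(x)\,L^{\#I^+}\exp\Big\{\sum_{t\in I^+}|\log k_{it}(x_t^{[\ell]})|\Big\}.$$

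There are at most $e^{\mathcal H(\ell\eta)T}$ possible sets $I$. Summing over them and using the first inequality in (9) gives

$$Q_i(y\text{ regular},\ y^*\in A)\le e^{\epsilon T}Q_i(A).$$

Assumption 3(a) and the probability bound for regularity now give (a).

For (c), the Arzelà–Ascoli theorem provides a finite set $\Psi$ such that each $\psi_i$ is within $\epsilon$ of some $\psi\in\Psi$, uniformly on the stated compact set. For that $\psi$ and all $x\in\mathcal C$,

$$|\log q_i(x)-\log c_i-T\langle\psi\rangle(x)|\le\epsilon T+C,$$

where $C$ accounts for the dates $t\le\ell$ and $t=T$. Applying this at $x$ and at $x'$ proves (c). ∎

### 7.2 Proofs of main results

**Proof of Proposition 1.** (a) We have $v_{it}=\sum_{s=1}^ta_{i,t-s}u_{is}$ with $|a_{ij}|\le C\lambda^j$ for some $\lambda\in(0,1)$. This gives Assumption 1(b).

Define $\tilde v_{it}$ by keeping only the terms with $s$ in the block of $t$. The blocks of $\tilde v_i$ are independent, and its second moments are bounded. Let $e(s)$ be the last date in the block of $s$. Since $\min(1,\cdot)$ is subadditive and $\sum_{j\ge1}\min(1,C\lambda^jx)\le C'\log(1+x)$,

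$$T\rho(v_i,\tilde v_i)\le C'\sum_s\log\big(1+\lambda^{e(s)-s}|u_{is}|\big).$$

Put $k=C'\log m$, which is at least one for large $m$. Independence and Minkowski's inequality bound the expectation in Assumption 2 by

$$\prod_s\big(1+\lambda^{e(s)-s}\|u_{i1}\|_k\big)^k\le\exp\Big\{\frac{2Tk\|u_{i1}\|_k}{m(1-\lambda)}\Big\}.$$

The tail condition gives $\|u_{i1}\|_k\le Ck^{1/d}$, so the bound is at most $e^T$ for large $m$. If all $\phi_{ik}=0$, simply take $\tilde v_i=v_i$.

Assumption 3 holds with $q_i=p_i$, $c_i=1$ and $k_{it}=f_i(v_t-\sum_k\phi_{ik}v_{t-k})$, where $v_s=y_s-\alpha_{g_0(i),s}$.

(b) Assumption 1(b) is immediate. We combine banding (Bickel and Levina, 2008) with polynomial approximation (Demko et al., 1984). Drop the index $i$, and let $\Sigma^{(b)}$ keep the entries of $\Sigma$ with $|s-t|\le b$. Then $\|\Sigma-\Sigma^{(b)}\|\le C/b$ in spectral norm. For large $b$, the eigenvalues of $\Sigma^{(b)}$ lie in a fixed compact interval $\mathcal J\subset(0,\infty)$.

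By Jackson's theorem, a polynomial of degree $b$ approximates $\sqrt x$ on $\mathcal J$ within $C/b$. The matrix square root is Lipschitz in spectral norm on symmetric matrices with spectrum in $\mathcal J$. Applying the polynomial to $\Sigma^{(b)}$ therefore gives a matrix $R_b$ of bandwidth $b^2$ with $\|\Sigma^{1/2}-R_b\|\le C/b$.

Write $v=\Sigma^{1/2}\xi$ with $\xi$ standard normal, and take $b=\lfloor m^{1/3}\rfloor$. Let $\tilde v$ be the block-diagonal part of $R_b$ applied to $\xi$. It has independent blocks and bounded variances. It equals $R_b\xi$ except at no more than $2b^2\lceil T/m\rceil\le4T/b$ dates. Thus

$$T\rho(v,\tilde v)\le(C/b)(T+|\xi|^2).$$

Assumption 2 follows because $(\log m)/b\to0$.

For Assumption 3, fix $c'>0$ below $\min_{x\in\mathcal J}1/x$. Given $\epsilon'>0$, choose a fixed $b$ and a fixed polynomial approximating $(1/x-c')^{1/2}$ on $\mathcal J$, so that its value $R$ at $\Sigma^{(b)}$ satisfies $\|c'I+R^2-\Sigma^{-1}\|\le\epsilon'$. Let $q$ be Gaussian with the same mean as $p$ and with precision matrix $c'I+R^2$. Then

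$$|\log(p/q)|\le C\epsilon'(T+|v|^2).$$

Under both laws, $|v|^2\le C''T$ with probability at least $1-r_T$, where $C''$ does not depend on $\epsilon'$. A small $\epsilon'$ gives Assumption 3(a).

Let $b'\ge1$ be at least $b$ times the degree of the polynomial, and let $\ell=2b'$. Set

$$k_t=\exp\{-c'v_t^2/2-(Rv)_{t-b'}^2/2\},$$

omitting the second term for $t\le b'$ and including the terms $(Rv)_s^2$ with $s>T-b'$ in $k_T$. These factors satisfy Assumption 3(b).

For $\ell<t<T$, row $t-b'$ of $R$ is a fixed polynomial function of the entries $\Sigma(s,s')$ with $t-\ell\le s,s'\le t$. In the Toeplitz case these entries are bounded numbers that do not depend on $t$. In the common case they equal $\mu_{ss'}-\sum_g(n_g/n)\alpha_{gs}\alpha_{gs'}$, where $n_g$ is the size of group $g$. In both cases $\psi_i$ is a polynomial with bounded degree and coefficients, which gives Assumption 3(c). ∎

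**Proof of Theorem 2.** Take $\gamma\in(0,1)$ such that eventually $\mathcal O\ge e^{\gamma T}$. Apply Lemma 10 with $\epsilon=\gamma/12$ and $\theta=0$. Let $(g,h)$ attain the maximum in (1).

Partition $\mathcal C$ into a bounded number of Borel sets, on each of which every $\langle\psi\rangle$, $\psi\in\Psi$, varies by at most $\epsilon$. Apply the random map $y\mapsto y^*$ to the measure with density $\min(\Lambda_g,\Lambda_h)$. The image has mass $\mathcal O$ and is carried by $\mathcal C$. Some set $A$ of the partition therefore receives mass at least $\mathcal O/C$. Since $\min(\Lambda_g,\Lambda_h)\le\Lambda_g$, Lemma 10(a) gives

$$\mathcal O/C\le e^{2\epsilon T}\sum_{i:\,g_0(i)=g}Q_i(A)+3nr_T, \tag{10}$$

and the same holds for $h$. In particular, $A$ has positive Lebesgue measure.

Let $u$ be the uniform density on $A$, and put $w_i=e^{-5\epsilon T}Q_i(A)$. Lemma 10(c) gives $q_i\ge e^{-4\epsilon T}Q_i(A)u$. By Assumption 3(a),

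$$\int(w_iu-p_i)_+\le\int(e^{-\epsilon T}q_i-p_i)_+\le r_T.$$

Define $\bar p_i=w_iu+(1-w_i)p_i'$, where $p_i'$ is the density proportional to $(p_i-w_iu)_+$. Because $\int(p_i-w_iu)_+\ge1-w_i$, we have $\bar p_i\le p_i+(w_iu-p_i)_+$. Replacing every $p_i$ by $\bar p_i$ thus changes the law of the sample by at most $nr_T\to0$ in total variation.

Under the new law, unit $i$ draws from $u$ with probability $w_i$, independently of the other units. Let $N_g$ and $N_h$ count the units in groups $g$ and $h$ that do so. Their means diverge by (10), so both diverge in probability.

Condition on which units draw from $u$. The law of the sample is invariant under permutations of these $N_g+N_h$ units, and so is the law of the output of an anonymous estimator. The true partition has at least $\frac12\binom{N_g+N_h}{N_g}$ distinct images under these permutations, and all are equally likely outputs. The conditional probability of success is therefore at most $2/\binom{N_g+N_h}{N_g}$, which tends to zero in probability. ∎

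**Proof of Lemma 3.** Use the relabeling in (6). Call unit $i$ *bad*, and denote this event by $\mathcal B_i$, if

$$|v_i|^2>\tau^{1/8}T\quad\text{or}\quad\max_{g,h}|(\alpha_g-\alpha_h)'v_i|>c_0T/4 .$$

The Markov and Chebyshev inequalities give $P(\mathcal B_i)\le\zeta^2$, where $\zeta=C\tau^{-1/16}$. By (6), uniformly over units that are not bad, with $g=g_0(i)$ and $h\ne g$,

$$|y_i-\hat\alpha_h|^2-|y_i-\hat\alpha_g|^2\ge c_0T/2-O_p(\tau^{-1/16}T).$$

So w.h.p. K-means misclassifies only bad units. It suffices to show that they form a minority in every component.

*Step 1: Independent blocks.* Put $N=64B$ and use Assumption 2 with $m=\lceil T/N\rceil$. For large $T$ there are $N'$ blocks, with $2\le N'\le N$. Let $\tilde S_i=S(\tilde y_i)$.

We have $\|S(y)-S(y')\|_\infty\le2B\rho(y,y')$. Apply (5) with $\eta=B^{-3}$, noting that $B^{-3}\log m\to\infty$ and $n\le e^{C_0T}$. Together with (7), this gives, w.h.p.,

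$$\max_i\|\tilde S_i-\hat S_i\|_\infty\le1/(8B). \tag{11}$$

Changing one block of a series moves $S$ by at most $2(m+B)/T$, which is at most $1/(8B)$ for large $T$.

*Step 2: Expansion.* Partition $[-1,1]^D$ into $J=(16B)^D$ cubes of side $1/(8B)$. For a cube $A$, let $A^+$ be its closed $1/(8B)$-neighborhood in the maximum norm. We claim that

$$P(\tilde S_i\in A,\ \mathcal B_i)\le\beta\,P(\tilde S_i\in A^+),\qquad\beta=2\zeta^{1/N}. \tag{12}$$

Let $H=\{y:S(y)\in A,\ P(\mathcal B_i\mid\tilde y_i=y)>\zeta\}$, and compute probabilities of sets under the law of $\tilde y_i$. Markov's inequality gives $P(H)\le\zeta$.

Let $H_b$ be the set of $y$ for which redrawing block $b$ produces a point of $H$ with positive probability. This set does not depend on block $b$, and it contains $H$ up to a null set. By Step 1, it is contained in $\{S\in A^+\}$. Lemma 6 gives $P(H)^{1-1/N'}\le P(\tilde S_i\in A^+)$, and hence

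$$P(H)\le\zeta^{1/N}P(\tilde S_i\in A^+).$$

Since $P(\tilde S_i\in A,\mathcal B_i)\le P(H)+\zeta P(\tilde S_i\in A)$, (12) follows.

*Step 3: Counting.* Let $X_A$ count the bad units with $\tilde S_i\in A$, and let $Y_A$ count all units with $\tilde S_i\in A^+$. Summing (12) over $i$ gives $EX_A\le\beta EY_A$. By (4), $\log J=(\log\tau)^{o(1)}$, while $\log(1/\beta)\ge(\log\tau)/(CB)$ eventually. Thus $J^4\beta\to0$.

By Markov's inequality, with probability at least $1-1/J$, every cube satisfies $X_A\le J^2\beta EY_A$. On this event, $X_A\ge1$ implies $EY_A\ge J^2$. By Chebyshev's inequality, with probability at least $1-4/J$, every cube with $EY_A\ge J^2$ satisfies $Y_A\ge EY_A/2$. Therefore, w.h.p.,

$$X_A\le2J^2\beta Y_A\quad\text{for every cube }A.$$

Suppose that a component contains a unit with $\tilde S_i\in A$. By (11), that unit is linked to all units counted by $Y_A$, so $Y_A$ is at most the size of the component. Summing over the cubes met by the component shows that its fraction of bad units is at most $2J^3\beta\to0$. ∎

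**Proof of Theorem 4.** For parts (a) and (b), Lemma 3 reduces the claim to showing that w.h.p. no link joins two different groups. The statement about group means follows from the oracle property.

*Part (a).* Take $\gamma\in(0,1)$ such that eventually $\mathcal O\le e^{-\gamma T}$. Apply Lemma 10 with $\epsilon=\gamma/12$. Let $\bar\psi$ bound the absolute values of the functions in $\Psi$, and put $\ell'=3\ell+2\omega$. Fix a positive integer $R\ge8(\ell'+1)\bar\psi/\epsilon$, and let $\Theta=\{1/R,2/R,\dots,1\}$.

*Step 1: A likelihood margin.* Let $\bar\Lambda_g=\sum_{i:g_0(i)=g}q_i$ and $W_{gh}=\{x:\bar\Lambda_g(x)\le e^{8\epsilon T}\bar\Lambda_h(x)\}$. Assumption 3(a) gives

$$\int_{W_{gh}}\bar\Lambda_g\le e^{8\epsilon T}\int\min(\bar\Lambda_g,\bar\Lambda_h)\le e^{8\epsilon T}\big(e^{\epsilon T}\mathcal O+nr_T\big).$$

By Lemma 10(a), for each $\theta$,

$$\sum_{i:\,g_0(i)=g}P(y_i^*\in W_{gh})\le e^{11\epsilon T}\mathcal O+4e^{10\epsilon T}nr_T\to0 .$$

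Hence w.h.p. all $y_i$ are regular and

$$\log\frac{\bar\Lambda_{g_0(i)}(y_i^*)}{\bar\Lambda_h(y_i^*)}>8\epsilon T\quad\text{for all }i,\ \text{all }h\ne g_0(i),\ \text{and all }\theta\in\Theta. \tag{13}$$

*Step 2: Linked series remain close after erasure.* We show that w.h.p. every linked pair $(i,j)$ has some $\theta\in\Theta$ for which

$$\max_{\psi\in\Psi}|\langle\psi\rangle(y_i^\circ)-\langle\psi\rangle(y_j^\circ)|\le\epsilon. \tag{14}$$

Whether a date is erased is determined by the entries within distance $\omega+\ell$ of it. Indeed, these entries reveal either its whole excursion or more than $\omega$ dates of that excursion. After a shift of the time index, it follows that

$$\langle\psi\rangle(y^\circ)=\langle\varphi_{\psi,\theta}\rangle(y)+O(1/T)$$

uniformly in $y$, for a fixed function $\varphi_{\psi,\theta}$ on $[-\infty,\infty]^{\ell'+1}\times\mathcal Z_{\ell'}$ that is bounded by $\bar\psi$.

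This function is continuous except where some entry of the series has absolute value $M_0+\theta$ or $M+\theta$. Away from those points the erasure pattern is locally constant, and entries above $M+\theta$ in absolute value are always erased.

Multiply $\varphi_{\psi,\theta}$ by a continuous cutoff with values in $[0,1]$. The cutoff is zero at the exceptional points, and it is one when the absolute value of every entry is at least $1/(2R)$ away from both thresholds. The product is continuous, so (8) applies to each of these finitely many products.

For each of the two thresholds, the open bands of half-width $1/(2R)$ are disjoint as $\theta$ ranges over $\Theta$. For any two series, there is therefore a $\theta$ whose bands contain at most $4T/R$ of their $2T$ absolute values. For this $\theta$, the cutoff changes the two time averages by at most $4(\ell'+1)\bar\psi/R\le\epsilon/2$ in total. This proves (14).

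*Step 3: No link joins two groups.* Work on the events of Steps 1 and 2. Suppose that $i$ and $j$ are linked, with $g_0(i)=g\ne h=g_0(j)$, and take $\theta$ as in (14). Lemma 10(b) and (c) give

$$|\log q_k(y_i^*)-\log q_k(y_j^*)|\le2\epsilon T+4\epsilon T+2\epsilon T=8\epsilon T\quad\text{for every unit }k.$$

The values of $\log(\bar\Lambda_g/\bar\Lambda_h)$ at $y_i^*$ and $y_j^*$ thus differ by at most $16\epsilon T$. By (13), they differ by more than $16\epsilon T$. This contradiction proves (a).

*Part (b).* Fix $g\ne h$, put $d=\alpha_g-\alpha_h$, and let $[x]_M$ denote $x$ clipped to $[-M,M]$. Define

$$F(y)=T^{-1}\sum_td_t[y_t]_M .$$

This is a time average covered by (8), and

$$|F(y)-T^{-1}d'y|\le C|y|^2/(MT). \tag{15}$$

Fix $M$ so that $|EF(y_i)-T^{-1}d'\alpha_{g_0(i)}|\le c_0/8$ for all $i$. We have $|F(y_i)-F(\tilde y_i)|\le CM\rho(y_i,\tilde y_i)$. By (5), we can fix $m$ so that this difference exceeds $c_0/32$ with probability at most $e^{-T}$. Its expectation is then at most $c_0/32+o(1)$.

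The variable $F(\tilde y_i)$ is a sum of $\lceil T/m\rceil$ independent terms, each bounded by $CMm/T$. Hoeffding's inequality, applied to deviations of size $c_0/32$, yields a constant $c_2>0$ such that for large $T$,

$$P\big(|F(y_i)-T^{-1}d'\alpha_{g_0(i)}|>c_0/4\big)\le3e^{-c_2T}.$$

Take $c_1=c_2/2$. Then w.h.p. $F(y_i)-F(y_j)\ge T^{-1}|d|^2-c_0/2\ge c_0/2$ for all $i$ in group $g$ and all $j$ in group $h$. By (8), no such pair is linked.

*Part (c).* Under Assumption 6 of ZKH and $n=O(T^\delta)$, the results of BM apply (see also ZKH, Theorems 1 and 2 with the identity weight). After relabeling, $\hat g=g_0$ w.h.p. and $T^{-1}|\hat\alpha_g-\alpha_g|^2=o_p(1)$.

Lemma B.5 of BM concerns a centered process whose mixing coefficients and tails decay at stretched-exponential rates. It states that the sample mean exceeds any fixed level in absolute value with probability $o(T^{-a})$ for every $a>0$. Apply it to $d_tv_{it}$ and to $v_{it}^2-Ev_{it}^2$. A union bound gives $\max_i|T^{-1}d'v_i|=o_p(1)$ and, w.h.p., $\max_iT^{-1}|y_i|^2\le C$.

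Also, $T^{-1}|d|^2$ has a positive probability limit. By (15), for a large fixed $M$, $F(y_i)-F(y_j)$ is w.h.p. bounded below by a positive constant over all $i$ in group $g$ and $j$ in group $h$.

The function $F$ does not involve $\mu$, so the proof of (8) for $F$ uses only $T^{-1}|\hat\alpha_g-\alpha_g|^2=o_p(1)$. Hence w.h.p. no link joins two groups, and the vote leaves $\hat g=g_0$ unchanged. ∎

**Proof of Proposition 5.** Both designs satisfy Assumptions 1–3 by Proposition 1. We use two observations.

First, let $p$ and $q$ be positive densities, and let $\tilde E$ denote expectation under the density proportional to $\sqrt{pq}$. Then

$$\int\min(p,q)=\Big(\int\sqrt{pq}\Big)\,\tilde E\,e^{-|\log(p/q)|/2}.$$

If $\log(p/q)$ has mean zero and variance $O(T)$ under $\tilde E$, Jensen's inequality gives

$$\log\int\min(p,q)=\log\int\sqrt{pq}+O(\sqrt T). \tag{16}$$

Second, a weighted K-means rule splits $\mathbb R^T$ into two disjoint convex sets. It cannot return the true partition if the convex hulls of the two groups meet. Suppose that every closed halfspace containing a point $x$ has probability at least $e^{-\kappa'T}$, where $\kappa'<\kappa$. By Lemma 7, w.h.p. each such halfspace contains one of $n/4$ i.i.d. draws, so $x$ lies in their convex hull. This use of halfspace probabilities follows Dyer et al. (1992). The errors in both designs are symmetric about zero, so it suffices to show that $\delta/2$ lies in the hull of group 1 w.h.p.

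*Design 1.* Let $\Sigma_\pm$ be the two covariance matrices and $\bar\Sigma=(\Sigma_++\Sigma_-)/2$. Under $\bar\Sigma$, the even and the odd dates form two independent stationary AR(1) processes with coefficient $\phi^2$ and innovation variance $1+\phi^2$. Hence

$$\tfrac18\delta'\Sigma_\pm^{-1}\delta=C_{\rm own}T+O(1),\qquad\tfrac18\delta'\bar\Sigma^{-1}\delta=C_{\rm pool}T+O(1),$$

$$\log\det\Sigma_\pm=O(1),\qquad\log\det\bar\Sigma=T\log(1+\phi^2)+O(1).$$

Up to constant factors, $\mathcal O/n$ is the largest value of $\int\min(p,q)$ over the four pairs $p=N(0,\Sigma_\pm)$, $q=N(\delta,\Sigma_\pm)$. For equal signs, the integral is

$$2\Phi\big(-\tfrac12(\delta'\Sigma_\pm^{-1}\delta)^{1/2}\big)=e^{-C_{\rm own}T+o(T)},$$

where $\Phi$ is the standard normal distribution function. A union bound then also proves the claim about known $\Sigma_i$.

For opposite signs, the Gaussian integral gives

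$$-\log\int\sqrt{pq}=\tfrac18\delta'\bar\Sigma^{-1}\delta+\tfrac12\log\det\bar\Sigma+O(1).$$

Let $U=\operatorname{diag}((-1)^t)$, so that $U\delta=\delta$ and $U\Sigma_+U=\Sigma_-$. The involution $y\mapsto\delta-Uy$ exchanges $p$ and $q$, so $\tilde E\log(p/q)=0$. The tilted law is Gaussian with bounded covariance matrix. The function $\log(p/q)$ is quadratic, with bounded Hessian and with gradient of norm $O(\sqrt T)$ at the tilted mean. Its variance is therefore $O(T)$, and (16) applies.

Thus $T^{-1}\log\mathcal O\to\kappa-C^*$, and Theorems 2 and 4 give the threshold. The inequality $C_{\rm pool}<C^*$ follows from $\phi>0$.

Now let $x_\pm=\Sigma_\pm\bar\Sigma^{-1}\delta/2$. Their average is $\delta/2$. Since $U$ commutes with $\bar\Sigma$, the two numbers $x_\pm'\Sigma_\pm^{-1}x_\pm$ are equal, and their average is $\delta'\bar\Sigma^{-1}\delta/4$. Every closed halfspace containing $x_\pm$ therefore has $N(0,\Sigma_\pm)$-probability at least

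$$\Phi\big(-(x_\pm'\Sigma_\pm^{-1}x_\pm)^{1/2}\big)=e^{-C_{\rm pool}T+o(T)}.$$

If $\kappa>C_{\rm pool}$, the hull of group 1 contains $x_+$ and $x_-$ w.h.p., and hence contains $\delta/2$.

*Design 2.* The invertible linear filter $y_t\mapsto y_t-\phi y_{t-1}$ turns the two laws into products of $f$ and of $f(\cdot-\Delta)$. The reflection $u\mapsto\Delta-u$ exchanges these densities, and their log ratio is bounded by $\Delta^d$ in absolute value. Thus (16) gives $T^{-1}\log\mathcal O\to\kappa-C^*$, and Theorems 2 and 4 give the threshold.

The filter maps $\delta/2$ to $x=(\Delta/2,\dots,\Delta/2)'$. Let $\nu=(1-\pi)f+\pi f(\cdot-a)$, where $\pi\in(0,1)$ and $a=\Delta/(2\pi)$. This density has mean $\Delta/2$. By convexity and the inequality $|u+a|^d-|u|^d\le a^d$, its Kullback–Leibler divergence from $f$ is at most $\pi a^d$. Since $d<1$, we can fix $\pi$ so that $\pi a^d<\kappa/2$.

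A nondegenerate mean-zero variable $X$ satisfies

$$P(X\ge0)\ge\frac{(E|X|)^2}{4EX^2}\ge\frac{(EX^2)^2}{4EX^4}.$$

Apply this to linear combinations of independent centered draws from $\nu$. Every closed halfspace containing $x$ then has $\nu^{\otimes T}$-probability at least some constant $c>0$.

By the law of large numbers, the likelihood ratio of $\nu^{\otimes T}$ to $f^{\otimes T}$ is at most $e^{2\kappa T/3}$ with $\nu^{\otimes T}$-probability tending to one. For large $T$, every such halfspace therefore has $f^{\otimes T}$-probability at least $(c/2)e^{-2\kappa T/3}$. The second observation places $x$ in the filtered hull of group 1 w.h.p., which proves (b). ∎

## References

[1] Balcan, M.-F., Blum, A., & Yang, K. (2004). Co-training and expansion: Towards bridging theory and practice. *Advances in Neural Information Processing Systems*, 17.

[2] Bickel, P. J., & Levina, E. (2008). Regularized estimation of large covariance matrices. *Annals of Statistics*, 36, 199–227.

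[3] Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 929–965.

[4] Bonhomme, S., & Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. *Econometrica*, 83, 1147–1184.

[5] Chen, J., & Yang, Y. (2026). Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. arXiv:2612.33677.

[6] Chen, X., & Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. *IEEE Transactions on Information Theory*, 67. arXiv:2001.01194.

[7] Chen, X., & Zhang, A. Y. (2024). Achieving optimal clustering in Gaussian mixture models with anisotropic covariance structures. *Advances in Neural Information Processing Systems*, 37.

[8] Chetverikov, D., & Manresa, E. (2022). Spectral and post-spectral estimators for grouped panel data models. arXiv:2212.13324.

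[9] Demko, S., Moss, W. F., & Smith, P. W. (1984). Decay rates for inverses of band matrices. *Mathematics of Computation*, 43, 491–499.

[10] Dreveton, M., Gözeten, A., Grossglauser, M., & Thiran, P. (2024). Universal lower bounds and optimal rates: Achieving minimax clustering error in sub-exponential mixture models. *Conference on Learning Theory*. arXiv:2402.15432.

[11] Dyer, M. E., Füredi, Z., & McDiarmid, C. (1992). Volumes spanned by random points in the hypercube. *Random Structures & Algorithms*, 3, 91–106.

[12] Dzemski, A., & Okui, R. (2021). Convergence rate of estimators of clustered panel models with misclassification. *Economics Letters*, 203. arXiv:2008.04708.

[13] Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20, 1893–1901.

[14] Haussler, D., & Welzl, E. (1987). ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 127–151.

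[15] Huang, C., & Gu, Y. (2025). Covariance projected spectral clustering for high-dimensional anisotropic mixtures: Practical algorithm and optimal rates. arXiv:2502.02580.

[16] Lee, J., Jedra, Y., Proutière, A., & Yun, S.-Y. (2025). Near-optimal clustering in mixture of Markov chains. arXiv:2506.01324.

[17] Lloyd, S. (1982). Least squares quantization in PCM. *IEEE Transactions on Information Theory*, 28, 129–137.

[18] Mugnier, M. (2022). A simple and computationally trivial estimator for grouped fixed effects models. arXiv:2203.08879.

[19] Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics*, 50. arXiv:1812.08078.

[20] Rivero, J. A. (2023). Unobserved grouped heteroskedasticity and fixed effects. arXiv:2310.14068.

[21] Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*.

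[22] Ryabko, D. (2010). Clustering processes. *International Conference on Machine Learning*. arXiv:1005.0826.

[23] Wang, T., Li, Q., Bucci, D. J., Liang, Y., Chen, B., & Varshney, P. K. (2018). K-medoids clustering of data sequences with composite distributions. arXiv:1807.11620.

[24] Wei, C., Shen, K., Chen, Y., & Ma, T. (2021). Theoretical analysis of self-training with deep networks on unlabeled data. *International Conference on Learning Representations*. arXiv:2010.03622.

[25] Zhang, Z., Kao, C., & Hwang, J. (2025). High-dimensional weighted K-means with serial dependence. University of Connecticut, Department of Economics Working Paper 2025-09.
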